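# WHICH VALUES CAN BE KNOWN BEFORE DISCLOSURE? A CHARACTERIZATION OF DATA VALUATION UNDER LOCAL DIFFERENTIAL PRIVACY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Local differential privacy (LDP) can let a seller learn the value of a record without showing it to anyone. This was recently established for one utility, threshold nearest neighbors. We characterize all utilities for which it is possible. For any learning algorithm, any semivalue, and any split into public and private features, one round of locally private reports estimates the values at a polynomial rate if and only if two non-private conditions hold. The values must be estimable from a small sample of raw records, and they must be approximately linear in fixed attributes of the seller's own record. One bit per seller then suffices. When only binary labels are private, the second condition disappears: privacy costs at most a square in sample size, and the square is necessary. For regularized linear models with private features, polynomial rates are attainable exactly when the loss is real analytic.

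## 1 INTRODUCTION

Data Shapley prices a record by its average contribution to a learning task (Ghorbani & Zou, 2019). The price depends on what the other sellers hold, so computing it seems to require that everyone disclose first. Anonymous (2026) showed a way around this. In their PIVOTS protocol, each provider sends one locally private report, the buyer broadcasts a valuation function, and each provider evaluates that function on the record it kept.

PIVOTS relies on the closed form of TKNN-Shapley, which reduces valuation to counting neighbors (Wang et al., 2023). Most learners have no such formula, and their Shapley values are nonlinear functions of the whole pool. Moreover, the lower bound for PIVOTS concerns its prescribed reports, so it does not say what other protocols can do. We therefore ask: *For which learning algorithms can sellers know their values before disclosure?*

We answer this question for one-round protocols. Privacy restricts what a seller can learn about *other* records. Yet, beyond ordinary sampling error, the only obstacle is the way its value depends on its *own* record. The reason is reciprocity: the effect of one record on the value of a second equals the effect of the second on the value of the first.

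Our contributions are as follows:

- We prove that locally private valuation at a polynomial rate is equivalent to estimability from a raw sample together with approximate linearity in the own record. The utility is arbitrary, and necessity holds against all non-interactive protocols (Section 4.1).
- We give one protocol, SPOOL (**S**ynthetic **POOL**), that works whenever any protocol does. Each provider sends one bit and then values its record against a broadcast synthetic pool (Section 3).
- We prove a sharp square law for label privacy, and derive guarantees for black-box learners (Section 4.2).
- We settle the case of smooth regularized linear models. Logistic regression can be valued at a polynomial rate, while smoothed support vector machines cannot (Section 4.3).

The closest general result is the characterization of *linear* queries by Edmonds et al. (2020). Appendix F discusses it and other related work.

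## 2 PRELIMINARIES

Throughout, $|\cdot|$ is the Hilbert norm, and $C$ is a universal constant that may change between lines.

### 2.1 Data valuation

There are $N\ge2$ providers. Provider $k$ holds a record $z_k$ in a public finite set $\mathcal Z_k$ with at least two elements. A *pool* is a tuple $D=(z_1,\dots,z_N)$. Put $b=\log(2\max_k|\mathcal Z_k|)$, which measures the length of a record's private part.

A utility $U$ is any real function of the indexed subpools $D_S$, $S\subseteq[N]$. It incorporates the learner and the validation data. A semivalue has the form

$$\phi_k(D)=\sum_{S\subseteq[N]\setminus\{k\}}\beta_{|S|}\,[U(D_{S\cup\{k\}})-U(D_S)].\tag{1}$$

The Shapley value has $\beta_j=N^{-1}\binom{N-1}{j}^{-1}$. Other weights give the Banzhaf, Beta Shapley and leave-one-out values.

**Price lists.** A price list is a family $f=(f_k)$ of functions $f_k:\mathcal Z_k\to\mathbb R$. Fix a reference record $o$ in each $\mathcal Z_k$. The price list $V(D)$ of a pool is

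$$V_k(a;D)=\kappa\,[\phi_k(a,D_{-k})-\phi_k(o,D_{-k})],\tag{2}$$

where the scale $\kappa>0$ is chosen so that $|V_k(a;D)|\le1$ always. If $o$ is an empty record that never affects $U$, then $V_k(z_k;D)=\kappa\phi_k(D)$ is the exact value. Otherwise values are measured relative to $o$. Write

$$\|f\|=\frac1N\sum_k\max_a|f_k(a)|,\qquad \langle f,D\rangle=\frac1N\sum_kf_k(z_k).$$

We call $\langle f,D\rangle$ the *worth* of $D$ under $f$.

**Mixed pools.** A mixed pool $\pi=(\pi_k)$ draws the records independently from laws $\pi_k$. We extend $V(\pi)$ and $\langle f,\pi\rangle$ by taking expectations, and extend the pairing linearly to differences. Convex combinations of pools are taken provider by provider. The sensitivity of prices to redrawing a $t$-fraction of the records is

$$\rho(t)=\sup_{D,\pi}\|V((1-t)D+t\pi)-V(D)\|.$$

We make no assumption about $\rho$.

### 2.2 Local differential privacy

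**Definition 2.1 (One-round protocol).** Let $0<\alpha\le1$. Given public randomness $\omega$, the providers independently send reports $Y_k\sim K_k^\omega(\cdot\mid z_k)$, where

$$K_k^\omega(\cdot\mid a)\le e^\alpha K_k^\omega(\cdot\mid a')\qquad\text{for all }a,a'\in\mathcal Z_k.$$

From $\omega$ and the reports, the buyer computes and broadcasts a price list $\widehat V$.

Public features are modeled by letting $\mathcal Z_k$ contain only the records consistent with them. The definition therefore covers full LDP, semi-LDP and label LDP. The error of a protocol is

$$\max_D\ \frac1N\sum_k\max_{a\in\mathcal Z_k}\mathbb E\,|\widehat V_k(a)-V_k(a;D)|.\tag{3}$$

Let $\mathcal E_{\rm LDP}(n)$ be its infimum over protocols, indexed by the effective sample size $n=N\alpha^2\le N$. We may always assume $|\widehat V_k(a)|\le1$.

### 2.3 Two non-private benchmarks

**Definition 2.2 (Raw-sample error).** For $1\le m\le N$, suppose each indexed record is revealed exactly, independently with probability $m/N$. Then $\mathcal E_{\rm raw}(m)$ is the infimum of (3) over estimators that see the revealed records.

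**Definition 2.3 (Linearity error).** For $r\ge1$,

$$\mathcal E_{\rm lin}(r)=\inf_{\psi,w}\ \max_D\ \frac1N\sum_k\max_a|V_k(a;D)-w_k(D)\cdot\psi_k(a)|.$$

The infimum is over Hilbert-space vectors with $|\psi_k(a)|\le1$ and $|w_k(D)|^2\le r$.

The *attributes* $\psi_k(a)$ are fixed in advance. The *weights* $w_k(D)$ may depend on the pool in any way, and are not required to be privately estimable.

## 3 METHODOLOGY OF SPOOL

Section 3.1 reduces valuation to estimating the worth of the pool. Section 3.2 reduces the number of price lists to be considered, and Section 3.3 gives the protocol.

### 3.1 Reciprocity

**Lemma 3.1.** *For all pools $D,D'$ and $0<t\le1$,*

$$\|V(D)-V(D')\|\le4\rho(t)+\frac2t\max_E|\langle V(E),D-D'\rangle|,$$

*where $E$ ranges over all pools.*

Thus two pools that have nearly the same worth under every possible price list have nearly the same price list. Worth is an average over providers, so it can be estimated from local reports.

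### 3.2 A finite catalog of price lists

**Lemma 3.2.** *If $\mathcal E_{\rm raw}(m)<\varepsilon\le1$, there are pools $D^1,\dots,D^J$ with $\log(2J)\le Cb^2m/\varepsilon^2$ such that every pool $D$ satisfies $\min_j\|V(D)-V(D^j)\|\le16\varepsilon$.*

The catalog is determined by the valuation rule. No actual records are used to build it.

### 3.3 One-bit reports and the synthetic pool

Fix a catalog, and fix attributes and weights with error below $\varepsilon$ in Definition 2.3. By projection, we may take them in $\mathbb R^{|\mathcal Z_k|}$. Put $\vartheta=\tanh(\alpha/2)$, so that $\vartheta^2\ge\alpha^2/5$, and define

$$W_j(D)=\frac1N\sum_kw_k(D^j)\cdot\psi_k(z_k).$$

> **Algorithm 1 (SPOOL)**
>
> *Reporting.* Independent standard Gaussian vectors $g_k$ are public. Provider $k$ sends $Y_k\in\{-1,1\}$ with conditional mean $\vartheta\,|\psi_k(z_k)|\operatorname{sign}(g_k\cdot\psi_k(z_k))$.
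>
> *Aggregation.* The buyer computes $\widehat W_j=\frac{\sqrt{\pi/2}}{N\vartheta}\sum_kY_k\,w_k(D^j)\cdot g_k$. It broadcasts a pool $\widehat D$ minimizing $\max_j|W_j(\widehat D)-\widehat W_j|$.
>
> *Local valuation.* Provider $k$ computes $V_k(z_k;\widehat D)$.

Each report probability lies in $[(1-\vartheta)/2,(1+\vartheta)/2]$. Since $(1+\vartheta)/(1-\vartheta)=e^\alpha$, the protocol is $\alpha$-LDP.

## 4 THEORETICAL GUARANTEES

We first state the characterization, and then specialize to public and to private features. Proofs are in Appendices A–E.

### 4.1 General characterization

Let $\Lambda(\varepsilon)=\inf_{0<t\le1}\{\rho(t)+\varepsilon/t\}$. For Lipschitz prices, $\Lambda(\varepsilon)=O(\sqrt\varepsilon)$.

**Theorem 4.1.** *Fix any utility and semivalue. Let $0<\varepsilon\le1$, $1\le m,n\le N$ and $r\ge1$.*

*(a) If $\mathcal E_{\rm raw}(m)<\varepsilon$, $\mathcal E_{\rm lin}(r)<\varepsilon$ and $n\ge b^2mr/\varepsilon^4$, then Algorithm 1 satisfies*

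$$\max_D\mathbb E\|V(\widehat D)-V(D)\|\le C\Lambda(\varepsilon).$$

*In particular, $\mathcal E_{\rm LDP}(n)\le C\Lambda(\varepsilon)$.*

*(b) If $\mathcal E_{\rm LDP}(n)<\varepsilon$, then*

$$\mathcal E_{\rm raw}(n)\le\sqrt{2\varepsilon}\qquad\text{and}\qquad\mathcal E_{\rm lin}(4n/\varepsilon^2)\le24\Lambda(\varepsilon).$$

Estimability at a polynomial rate forces a bound on $\rho$. This removes $\Lambda$ and gives our main result.

**Theorem 4.2 (Characterization).** *Fix any utility and semivalue. Let $B\ge1$, $0<c\le1/2$ and $c'=c^2/16$. With each inequality understood for all $1\le n\le N$,*

$$\max\{\mathcal E_{\rm raw}(n),\mathcal E_{\rm lin}(n)\}\le Bn^{-c}\quad\Longrightarrow\quad\mathcal E_{\rm LDP}(n)\le CbB\,n^{-c'},$$

$$\mathcal E_{\rm LDP}(n)\le Bn^{-c}\quad\Longrightarrow\quad\max\{\mathcal E_{\rm raw}(n),\mathcal E_{\rm lin}(n)\}\le CB\,n^{-c'}.$$

The constants do not depend on the learner, on $N$, or on the public features. Up to the change of accuracy, Theorem 4.1 places the required effective sample size between $\max\{m,r\}$ and $b^2mr$. The product cannot be reduced in general.

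**Proposition 4.3.** *Let $r\ge2$ be a power of two and let $g$ divide $N$. There is a utility with $b=\log(2r+2)$ whose Shapley value satisfies $\rho(t)\le2t$, $\mathcal E_{\rm raw}(m)\le\sqrt{g/m}$ and $\mathcal E_{\rm lin}(r)=0$, but*

$$\mathcal E_{\rm LDP}(n)\ge1-\frac gN-5\sqrt{\frac n{g(r-1)}}.$$

### 4.2 Public features: a square law

If the private part of a record takes at most $q$ values, one-hot attributes give $\mathcal E_{\rm lin}(q)=0$. Only the raw-sample condition remains. For binary labels we determine its worst-case cost. Let $\mathcal R_{\rm LDP}$ and $\mathcal R_{\rm raw}$ be the analogues of $\mathcal E_{\rm LDP}$ and $\mathcal E_{\rm raw}$ with squared error in (3).

**Theorem 4.4.** *Let every $\mathcal Z_k=\{0,1\}$, and let $V_k(a;\cdot)$ be arbitrary functions with values in $[-1,1]$. For $1\le m,n\le N$,*

$$\mathcal R_{\rm raw}(n)\le\mathcal R_{\rm LDP}(n)\le\mathcal R_{\rm raw}(m)+\frac{5m^2}{n}.$$

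*Randomized response achieves the upper bound.*

No reference record is needed here. The theorem and its proof give two guarantees for black-box learners.

**Corollary 4.5.** *Suppose features are public and labels are binary.*

*(a) Let $2\le L\le N$. Let $V_k(a;D)=\phi_k(a,D_{-k})$ be the Shapley value truncated to coalitions of size below $L$, with $\beta_j=L^{-1}\binom{N-1}j^{-1}\mathbf 1\{j<L\}$. Every utility with values in $[0,1]$ satisfies*

$$\mathcal R_{\rm raw}(m)\le CL/m,\qquad \mathcal R_{\rm LDP}(n)\le C(L^2/n)^{1/3}.$$

*Some such utility has $\mathcal E_{\rm LDP}(n)\ge1/8-3\sqrt n/L$.*

*(b) Suppose $|U(D_{S\cup\{k\}})-U(D_S)|\le1/(|S|+1)$ always. Let the labels be independent, with unknown means in $[\gamma,1-\gamma]$ for a known $\gamma\in(0,1/2)$. From the others' randomized responses, each provider can estimate its exact Shapley value with root mean squared error at most*

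$$\frac{\log(1/(\gamma\alpha^2))+7}{N}.$$

Part (a) shows that the square in Theorem 4.4 is necessary. In part (b) the values range over a scale of $(\log N)/N$, so the error is of smaller order for fixed $\alpha$ and $\gamma$.

### 4.3 Private features: regularized linear models

Let $\ell:\mathbb R\to\mathbb R$ be convex, with $\ell'(0)<0$ and $\ell''$ locally Lipschitz. A record is a signed feature vector $z=yx$, and every $\mathcal Z_k$ is the grid $\{z\in d^{-1}\mathbb Z^d:|z|\le1\}$. For $\lambda>0$ and validation points $v_1,\dots,v_M$ in the unit ball, set

$$\theta_S=\arg\min_\theta\Big\{\frac1N\sum_{k\in S}\ell(\theta\cdot z_k)+\frac\lambda2|\theta|^2\Big\},\qquad U(D_S)=u(\theta_S),\qquad u(\theta)=-\frac1M\sum_i\ell(\theta\cdot v_i).$$

The record $o=0$ is empty. We use the exact Shapley value with $\kappa=N/C_0$, where $C_0=C_0(\ell,\lambda)$ is large enough to give $|V|\le1$.

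**Theorem 4.6.** *For every such loss and every $\lambda$, $\mathcal E_{\rm raw}(m)=O_{\ell,\lambda}(m^{-1/2})$. Moreover, the following are equivalent:*

1. *The loss $\ell$ is real analytic on $\mathbb R$.*
2. *For every $\lambda>0$ there are $A,c>0$ such that $\mathcal E_{\rm LDP}(n)\le Ad^An^{-c}$ for all $d$, all validation sets, and all $N\ge2$ and $1\le n\le N$.*

The logistic, squared and exponential losses satisfy these conditions. A smoothed hinge that vanishes on a half-line does not, even if it is infinitely differentiable.

## 5 CONCLUSION AND DISCUSSION

Whether sellers can know their values after one private report is decided by two non-private properties of the valuation rule. Compared with a small raw sample, local privacy adds one requirement: approximate linearity in fixed attributes of the private part of a record.

The results concern information, and our estimators need not be computationally efficient. We have not optimized the exponent $c'$. The characterization is for worst-case pools, and a density assumption such as the one used for PIVOTS can make a particular utility easier. The analogous question for interactive protocols is not addressed here.

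## REFERENCES

- Anonymous. Value before disclosure: Data valuation under local differential privacy. arXiv:2612.20504, 2026.
- J. Błasiok, M. Bun, A. Nikolov, and T. Steinke. Towards instance-optimal private query release. *SODA*, 2019.
- E. Calvo and J. C. Santos. Potentials in cooperative TU-games. *Mathematical Social Sciences*, 1997.
- S. Chatterjee and A. Dembo. Nonlinear large deviations. *Advances in Mathematics*, 2016.
- L. Chua, B. Ghazi, R. Kumar, P. Manurangsi, Z. Sun, and C. Zhang. Convex optimization with local label differential privacy: Tight bounds in all privacy regimes. arXiv:2605.10200, 2026.
- Y. Dagan and V. Feldman. Interaction is necessary for distributed learning with privacy or communication constraints. *STOC*, 2020.
- A. Daniely and V. Feldman. Locally private learning without interaction requires separation. *NeurIPS*, 2019.
- J. Duchi, M. Jordan, and M. Wainwright. Minimax optimal procedures for locally private estimation. *JASA*, 2018.
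- A. Edmonds, A. Nikolov, and J. Ullman. The power of factorization mechanisms in local and central differential privacy. *STOC*, 2020.
- Y. Fu, T. Wang, and V. Chandrasekaran. Challenges in enabling private data valuation. arXiv:2603.00342, 2026.
- B. Ghazi, P. Kamath, R. Kumar, P. Manurangsi, and A. Sealfon. On computing pairwise statistics with local differential privacy. arXiv:2406.16305, 2024.
- A. Ghorbani and J. Zou. Data Shapley: Equitable valuation of data for machine learning. *ICML*, 2019.
- S. Hart and A. Mas-Colell. Potential, value, and consistency. *Econometrica*, 1989.
- Y. Issartel. Functional estimation under local differential privacy: General lower bounds and applications to entropy and power sums. arXiv:2611.25063, 2026.
- Z. Liu, K. Lee, Y. Zhang, and W. Tang. Shapley density: A population approach to data valuation. arXiv:2612.09480, 2026.
- A. Makur and Y. Polyanskiy. Comparison of channels: Criteria for domination by a symmetric channel. *IEEE Transactions on Information Theory*, 2018.
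- D. Monderer and L. Shapley. Potential games. *Games and Economic Behavior*, 1996.
- G. Owen. Multilinear extensions of games. *Management Science*, 1972.
- Y. Polyanskiy and Y. Wu. Strong data-processing inequalities for channels and Bayesian networks. In *Convexity and Concentration*, 2017.
- L. N. Trefethen. *Approximation Theory and Approximation Practice*. SIAM, 2013.
- J. T. Wang, Y. Zhu, Y.-X. Wang, R. Jia, and P. Mittal. A privacy-friendly approach to data valuation. *NeurIPS*, 2023.
- H. Witsenhausen. On sequences of pairs of dependent random variables. *SIAM Journal on Applied Mathematics*, 1975.
- Y. Yatracos. Rates of convergence of minimum distance estimators and Kolmogorov's entropy. *Annals of Statistics*, 1985.
- K. Zheng, W. Mou, and L. Wang. Collect at once, use effectively: Making non-interactive locally private learning possible. *ICML*, 2017.

## A RECIPROCITY AND THE CATALOG

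We repeatedly use $|\langle f,\pi-\pi'\rangle|\le2\|f\|$.

**Lemma A.1 (Reciprocity).** *Let $D_0,D_1$ be pools, let $p_0,p_1$ be mixed pools, and let $0<t\le1$. For $s,x\in[0,1]$ put*

$$\pi_{s,x}=(1-t)[(1-s)D_0+sD_1]+t[(1-x)p_0+xp_1].$$

*Then*

$$|\langle V(D_1)-V(D_0),p_1-p_0\rangle|\le4\rho(t)+\frac1t\max_s|\langle V(\pi_{s,1})-V(\pi_{s,0}),D_1-D_0\rangle|.$$

*Proof.* Define the potential $\Pi(D)=\sum_{S\ne\emptyset}\beta_{|S|-1}U(D_S)$. The terms involving $z_k$ are the same in $\Pi$ and in (1). Hence

$$V_k(a;D)=\kappa[\Pi(a,D_{-k})-\Pi(o,D_{-k})].$$

The function $F(\pi)=(\kappa/N)\,\mathbb E_{D\sim\pi}\Pi(D)$ is affine in each $\pi_k$. Its derivative in a direction $p-p'$, for mixed pools $p,p'$, is therefore $\langle V(\pi),p-p'\rangle$.

Compute $F(\pi_{1,1})-F(\pi_{1,0})-F(\pi_{0,1})+F(\pi_{0,0})$ once by integrating in $x$ and once by integrating in $s$. This gives

$$t\int_0^1\langle V(\pi_{1,x})-V(\pi_{0,x}),p_1-p_0\rangle\,dx=(1-t)\int_0^1\langle V(\pi_{s,1})-V(\pi_{s,0}),D_1-D_0\rangle\,ds.$$

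We have $\|V(\pi_{i,x})-V(D_i)\|\le\rho(t)$ for $i=0,1$. So the left integrand is within $4\rho(t)$ of $\langle V(D_1)-V(D_0),p_1-p_0\rangle$. Divide by $t$. ∎

*Proof of Lemma 3.1.* Take $D_1=D$ and $D_0=D'$. Let $a_k$ maximize $|V_k(a;D)-V_k(a;D')|$. Set $(p_{1,k},p_{0,k})=(a_k,o)$ if this difference is nonnegative, and $(o,a_k)$ otherwise. Since $V_k(o;\cdot)=0$, the left side in Lemma A.1 equals $\|V(D)-V(D')\|$. On the right, each $V(\pi_{s,x})$ is a convex combination of lists $V(E)$. ∎

*Proof of Lemma 3.2.* Take a raw-sample estimator with error below $\varepsilon$. By clipping and Jensen's inequality, we may assume it is a deterministic function of the sample with values in $[-1,1]$. Let $\overline V$ be its average over $R=\lceil2b/\varepsilon^2\rceil$ independent index sets, and let $T$ be their union. Hoeffding's maximal inequality, applied for each $k$, gives

$$\mathbb E\|\overline V-V(D)\|\le\varepsilon+\sqrt{2b/R}\le2\varepsilon.$$

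By Markov's inequality, for each $D$ the events $\|\overline V-V(D)\|\le8\varepsilon$ and $|T|\le4mR$ hold together with probability at least $1/2$.

Let $D^1,\dots,D^J$ be a maximal family whose price lists are pairwise more than $16\varepsilon$ apart. Maximality gives the covering property. For some choice of the index sets, both events hold for at least $J/2$ of these pools. No two of those pools agree on $T$, since they would then share the same $\overline V$. Thus $J/2\le e^{4mRb}$. ∎

## B COMPARING REPORTING CHANNELS

### B.1 The attributes of a protocol

Fix a protocol. Let $K_k(\cdot\mid a)$ be the joint law of $(\omega,Y_k)$ when $z_k=a$, and define

$$\psi_k(a)=\frac1{2\alpha}\Big(\frac{dK_k(\cdot\mid a)}{dK_k(\cdot\mid o)}-1\Big)\in L^2(K_k(\cdot\mid o)).\tag{4}$$

The density lies in $[e^{-\alpha},e^\alpha]$, and $e^\alpha-1\le2\alpha$. Hence $|\psi_k(a)|\le1$, and clearly $\psi_k(o)=0$. Extend $\psi_k$ linearly to signed measures.

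**Lemma B.1.** *The expectations of a $[-1,1]$-valued function of the transcript under mixed pools $\pi$ and $\pi'$ differ by at most*

$$\Delta=5\alpha\Big(\sum_k|\psi_k(\pi_k-\pi_k')|^2\Big)^{1/2}.$$

*If the protocol has error at most $\varepsilon$, then $\|V(\pi)-V(\pi')\|\le2\varepsilon+\Delta$.*

*Proof.* Reports are independent given $\omega$. So the KL divergence between the transcripts is the sum of the divergences between the laws of $(\omega,Y_k)$. Each is at most the corresponding $\chi^2$ divergence, which is at most $e^\alpha\,4\alpha^2|\psi_k(\pi_k-\pi'_k)|^2$. By Pinsker's inequality, the expectations differ by at most $\sqrt{2\,\mathrm{KL}}\le\Delta$.

Convexity gives $\|\mathbb E_\pi\widehat V-V(\pi)\|\le\varepsilon$ for every mixed pool, which proves the second claim. ∎

**Lemma B.2.** *We have $\rho(t)\le2\mathcal E_{\rm LDP}(n)+10t\sqrt n$ and $\rho(t)\le2\mathcal E_{\rm raw}(m)+2tm$.*

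*Proof.* The first bound is Lemma B.1 applied to $D$ and $(1-t)D+t\pi$. For the second, couple the raw samples from these two pools. They agree unless some record is both revealed and redrawn, which has probability at most $tm$. The expected outputs then differ by at most $2tm$ in each entry, and convexity finishes the proof as before. ∎

### B.2 Domination in squared error

For channels $K,K'$ on a finite input set, with outputs $Y,Y'$, write $K\succeq K'$ if

$$\operatorname{Var}\mathbb E[f(Z)\mid Y]\ge\operatorname{Var}\mathbb E[f(Z)\mid Y']$$

for every law of the input $Z$ and every real function $f$. This is a form of the less-noisy order, which is known to tensorize (Polyanskiy & Wu, 2017; Makur & Polyanskiy, 2018). We prove the version we need.

**Lemma B.3.** *Suppose each $K_k$ has finite output and $K_k\succeq K_k'$. For arbitrary real targets $V_k(a;D)$, the minimax squared-error version of (3) is no larger under the channels $(K_k)$ than under $(K'_k)$. The same holds for a single real target. The channels $K_k'$ may depend on public randomness.*

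*Proof.* Fix any prior on $D$ and any function $f(D)$. Replace the channels one at a time. When replacing channel $k$, condition on the other outputs $X$. Given $X$, the output $Y_k$ is still generated from $z_k$ alone, so

$$\mathbb E[f\mid X,Y_k]=\mathbb E[h_X(z_k)\mid X,Y_k],\qquad h_X(z_k)=\mathbb E[f\mid X,z_k].$$

Apply $K_k\succeq K'_k$ to $h_X$ under the conditional law of $z_k$. The Bayes squared error for $f$ is thus no larger with $K_k$. Public randomness is handled by conditioning on it.

Now put a prior on $(D,a_1,\dots,a_N)$ and use the loss $N^{-1}\sum_k(\widehat V_k(a_k)-V_k(a_k;D))^2$. Conditioning the $k$th term on $a_k$ shows that the Bayes risks are ordered in the same way.

Under $(K_k)$, the estimators with values in the range of the targets form a compact convex set. By the minimax theorem, the minimax risk equals the largest Bayes risk. Under $(K'_k)$, every Bayes risk is a lower bound on the minimax risk. The argument for a single target is identical. ∎

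**Lemma B.4.** *For arbitrary finite record sets and targets in $[-1,1]$,*

$$\mathcal E_{\rm raw}(n)^2\le\mathcal R_{\rm raw}(n)\le\mathcal R_{\rm LDP}(n)\le2\mathcal E_{\rm LDP}(n).$$

*Proof.* The outer inequalities follow from Jensen's inequality and boundedness.

For the middle one, take an $\alpha$-LDP channel and any input law. Let $L_y(z)$ be the density of the output given $z$ with respect to the marginal output law. As a function of $z$, it has mean one and varies by a factor of at most $e^\alpha$. Its range has length at most $2\alpha$, so its variance is at most $\alpha^2$. Since

$$\mathbb E[f\mid Y=y]-\mathbb Ef=\operatorname{Cov}(f,L_y),$$

we get $\operatorname{Var}\mathbb E[f\mid Y]\le\alpha^2\operatorname{Var}f$. The channel that reveals its input with probability $\alpha^2=n/N$ attains equality. Apply Lemma B.3. ∎

## C PROOF OF THE CHARACTERIZATION

### C.1 Sufficiency

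*Proof of Theorem 4.1(a).*

**Step 1: Estimating worth.** Rotational invariance gives $\mathbb E[Y_kg_k]=\vartheta\sqrt{2/\pi}\,\psi_k(z_k)$. Hence $\mathbb E\widehat W_j=W_j(D)$.

The variables $Y_k\,w_k(D^j)\cdot g_k$ are independent over $k$. Each has the same absolute value as a Gaussian of variance at most $r$. Thus $\widehat W_j-W_j(D)$ is sub-Gaussian with variance proxy $Cr/n$. With $\xi=\max_j|\widehat W_j-W_j(D)|$, Lemma 3.2 and the assumption on $n$ give

$$\mathbb E\xi\le C\sqrt{r\log(2J)/n}\le C\sqrt{b^2mr/(n\varepsilon^2)}\le C\varepsilon.$$

**Step 2: From worth to prices.** The true pool is a candidate in the minimization, so $|W_j(\widehat D)-W_j(D)|\le2\xi$ for all $j$. Every $V(E)$ is within $17\varepsilon$ of one of the lists $(w_k(D^j)\cdot\psi_k)_k$. Therefore

$$\max_E|\langle V(E),\widehat D-D\rangle|\le34\varepsilon+2\xi.$$

Lemma 3.1 now gives $\mathbb E\|V(\widehat D)-V(D)\|\le4\rho(t)+C\varepsilon/t$ for every $t$. ∎

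### C.2 Necessity

*Proof of Theorem 4.1(b).* The raw-sample bound follows from Lemma B.4. For linearity, take a protocol with error below $\varepsilon$ and its attributes (4). Put $G=\sqrt n/\varepsilon\ge1$, and let $O=(o,\dots,o)$.

**Step 1: A dual certificate.** Fix $D$ and put $h_k=V_k(\cdot;D)-V_k(\cdot;O)$. By the minimax theorem,

$$\delta_k:=\min_{|w|\le G}\max_a|h_k(a)-w\cdot\psi_k(a)|=\max_{\|\mu\|_1\le1}\{\mu(h_k)-G|\psi_k(\mu)|\},$$

where $\mu$ ranges over signed measures on $\mathcal Z_k$. Let $\mu_k$ be a maximizer. Since $\delta_k\ge0$ and $|h_k|\le2$,

$$\mu_k(h_k)\ge\delta_k,\qquad|\psi_k(\mu_k)|\le2/G.$$

Add mass at $o$ to the positive and negative parts of $\mu_k$ to obtain probability laws $p_{1,k}$ and $p_{0,k}$. Both $h_k$ and $\psi_k$ vanish at $o$, so the last display also holds for $p_{1,k}-p_{0,k}$.

**Step 2: The certificate is invisible to the protocol.** Use Lemma A.1 with $D_0=O$ and $D_1=D$. Since $\pi_{s,1}-\pi_{s,0}=t(p_1-p_0)$, Lemma B.1 gives

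$$\|V(\pi_{s,1})-V(\pi_{s,0})\|\le2\varepsilon+10t\sqrt n/G\le12\varepsilon.$$

Reciprocity then yields

$$\frac1N\sum_k\delta_k\le\langle V(D)-V(O),p_1-p_0\rangle\le4\rho(t)+\frac{24\varepsilon}t.$$

**Step 3: The linear representation.** Let $w_k$ attain $\delta_k$. Use the attributes $(\psi_k(a),V_k(a;O))/\sqrt2$, which have norm at most one and do not depend on $D$. Use the weights $\sqrt2\,(w_k,1)$, whose squared norm is at most $4G^2$. The resulting error for $D$ is $N^{-1}\sum_k\delta_k\le24\Lambda(\varepsilon)$. ∎

### C.3 Polynomial rates

*Proof of Theorem 4.2.* All three errors are at most one. Hence, if the $\varepsilon$ chosen below exceeds one, there is nothing to prove.

For the first implication, take $m=r=n^{1/4}$ and $\varepsilon=2bBn^{-c/4}$. Then $b^2mr/\varepsilon^4\le n^{1/2+c}\le n$, so Theorem 4.1(a) applies. Take $t=n^{-c/8}$ and use Lemma B.2 with raw sample size $n^{c/16}$. This gives

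$$\Lambda(\varepsilon)\le2Bn^{-c^2/16}+2n^{-c/16}+2bBn^{-c/8}.$$

For the second implication, Lemma B.4 bounds $\mathcal E_{\rm raw}(n)$. Apply Theorem 4.1(b) at effective size $\sqrt n$ with $\varepsilon=2Bn^{-c/2}$. Since $4\sqrt n/\varepsilon^2\le n$, we get $\mathcal E_{\rm lin}(n)\le24\Lambda(\varepsilon)$. Take $t=n^{-c/4}$ and use Lemma B.2 with effective size $n^{c/4}$. This gives

$$\Lambda(\varepsilon)\le2Bn^{-c^2/4}+10n^{-c/8}+2Bn^{-c/4}.\qquad∎$$

*Proof of Proposition 4.3.* Let $H$ be the symmetric $r\times r$ Sylvester–Hadamard matrix. Take $\mathcal Z_k=\{o\}\cup[r]$, and extend $H$ by zero at $o$. Split the providers into $g$ equal public groups. Let $U(D_S)$ be the sum of $H(z_j,z_k)$ over unordered pairs in $S$ from the same group. With $\kappa=2g/N$,

$$V_k(a;D)=\frac gN\sum_{j\ne k\text{ in the group of }k}H(a,z_j).$$

The bound on $\rho$ is immediate, and one-hot attributes give $\mathcal E_{\rm lin}(r)=0$. Reweighting the revealed terms by $N/m$ gives an unbiased estimate with variance at most $g/m$.

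Fix a protocol, with attributes (4). For a nonconstant row $a$ of $H$, let $p_a^\pm$ be uniform on $\{z:H(a,z)=\pm1\}$. Then $\psi_k(p_a^+-p_a^-)=(2/r)\sum_zH(a,z)\psi_k(z)$. Orthogonality gives

$$\sum_a|\psi_k(p_a^+-p_a^-)|^2\le4.$$

So each group $i$ has a nonconstant row $a_i$ for which the group average of this squared norm is at most $4/(r-1)$.

Draw the records of group $i$ from $p_{a_i}^{\sigma_i}$, with independent uniform signs $\sigma_i$. For $k$ in group $i$, flipping $\sigma_i$ changes $V_k(a_i;\cdot)$ by $2(1-g/N)$. By Lemma B.1, it changes $\mathbb E\widehat V_k(a_i)$ by at most $10\sqrt{n/(g(r-1))}$. Average the triangle inequality over the signs and over $k$. ∎

## D PROOFS FOR PUBLIC FEATURES

For a channel $K$ with input $Z\sim\mathrm{Bernoulli}(p)$ and output law $P$,

$$\operatorname{Var}\mathbb E[Z\mid Y]=p^2(1-p)^2\,\mathcal I,\qquad\mathcal I=\sum_y\frac{(K(y\mid1)-K(y\mid0))^2}{P(y)}.$$

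Every function of a bit is affine. Hence $K\succeq K'$ whenever $\mathcal I\ge\mathcal I'$ for all $p\in(0,1)$.

Consider the channel that flips the bit with probability $\gamma$ and then reveals it with probability $\eta$. Its $\mathcal I$ equals $\eta(1-2\gamma)^2/(\tilde p(1-\tilde p))$, where $\tilde p\in[\gamma,1-\gamma]$ is the mean of the flipped bit. Thus

$$4\eta(1-2\gamma)^2\le\mathcal I\le\frac{\eta(1-2\gamma)^2}{\gamma(1-\gamma)}.\tag{5}$$

Randomized response is the case $\eta=1$ and $1-2\gamma=\vartheta$.

*Proof of Theorem 4.4.* The lower bound is in Lemma B.4. For the upper bound, put $\eta=m/N$ and $\gamma=\eta/(4\vartheta^2)$. Then $4m\gamma\le5m^2/n$, so the claim is trivial if $\gamma>1/2$.

Otherwise, by (5), the $(\gamma,\eta)$ channel has $\mathcal I\le\eta/\gamma=4\vartheta^2$. It is therefore dominated by randomized response. Run a raw-sample estimator on the outputs of the $(\gamma,\eta)$ channels. Some revealed label is flipped with probability at most $m\gamma$, so the risk increases by at most $4m\gamma$. Lemma B.3 transfers this risk bound to randomized response. ∎

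*Proof of Corollary 4.5(a).* For the raw bound we may assume $m\ge8L$. Let $T$ be the revealed set and $R=\lfloor m/(4L)\rfloor$. By Chebyshev's inequality, $|T\setminus\{k\}|\ge RL$ except with probability $16/m$. On the exceptional event, output zero.

Otherwise, draw $R$ independent coalitions from the law defining $\phi_k$. Map their union into $T\setminus\{k\}$ by a uniform injection. Given its size, $T\setminus\{k\}$ is uniform, so the images are again independent coalitions with the same law. Their average marginal contribution has mean squared error at most $1/R$. This proves $\mathcal R_{\rm raw}(m)\le CL/m$. The LDP bound follows from Theorem 4.4 with $m=(Ln)^{1/3}$.

For the lower bound, let $U(D_S)$ indicate that $S$ contains a label $1$. In the all-zero pool, $V_k(1;\cdot)=1$. With independent $\mathrm{Bernoulli}(1/L)$ labels, its mean is

$$\frac1L\sum_{j<L}(1-1/L)^j=1-(1-1/L)^L\le\frac34.$$

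Lemma B.1 with $o=0$ gives $1/4\le2\mathcal E_{\rm LDP}(n)+5\sqrt n/L$. ∎

*Proof of Corollary 4.5(b).* Fix $k$ and its label. Represent the other labels $y$ as independent $\gamma$-flips of hidden bits $y^0$, and condition on $y^0$. Write $\Delta(S)=U(D_{S\cup\{k\}})-U(D_S)$. By Owen (1972),

$$\phi_k=\int_0^1\mathbb E_{S_s}\Delta(S_s)\,ds,\tag{6}$$

where $S_s$ contains each other provider independently with probability $s$. Stability and the binomial law of $|S_s|$ give

$$\mathbb E|\Delta(S_s)|\le\frac1{Ns},\qquad\mathbb E\Delta(S_s)^2\le\mathbb E\frac{2}{(|S_s|+1)(|S_s|+2)}\le\frac2{(Ns)^2}.$$

**Step 1: A raw-sample estimator.** Suppose the labels in a set $T$ are revealed, where $T$ contains each other provider with probability $\eta$. For $s\le\eta$, generate $S_s$ by keeping each member of $T$ with probability $s/\eta$. Define

$$\widehat\phi_\eta=\int_0^\eta\mathbb E[\Delta(S_s)\mid T,y_T]\,ds.$$

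Let $X_j$ be $y_j$ if $j\in T$ and a blank symbol otherwise. Define $X'_j$ in the same way from $S_s$. For every function $f$,

$$\operatorname{Var}\mathbb E[f(X'_j)\mid X_j]=(s/\eta)^2\operatorname{Var}f(X_j)\le(s/\eta)\operatorname{Var}f(X_j').$$

For independent pairs, the maximal correlation of the two vectors equals the largest maximal correlation of a pair (Witsenhausen, 1975). So the variance of the integrand is at most $(s/\eta)\cdot2/(Ns)^2$.

By Minkowski's inequality, $\widehat\phi_\eta$ has standard deviation at most $2\sqrt2/N$. Its bias for $\overline\phi=\mathbb E[\phi_k\mid y^0]$ is at most $\log(1/\eta)/N$. Since $\widehat\phi_1=\phi_k$, the value $\phi_k$ is itself within $2\sqrt2/N$ of $\overline\phi$ in root mean square.

**Step 2: Transfer.** Take $\eta=4\gamma(1-\gamma)\vartheta^2\ge2\gamma\alpha^2/5$. As a channel from $y_j^0$, the randomized response of $y_j$ has $\mathcal I\ge4\vartheta^2(1-2\gamma)^2$. By (5), it dominates the channel from $y_j^0$ to $X_j$.

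Lemma B.3 gives an estimator of $\overline\phi$ from the reports whose worst-case risk over $y^0$ is at most that of $\widehat\phi_\eta$. Its root mean squared error for $\phi_k$ is at most $(\log(1/\eta)+4\sqrt2)/N$, which implies the claim. ∎

## E PROOF FOR REGULARIZED LINEAR MODELS

Constants here may depend on $\ell$ and $\lambda$, and in Steps 3–4 also on $A,c,R$. They never depend on $d$, $N$ or the validation set.

We use Bernstein's theorem. A function on a compact interval extends analytically to a neighborhood of it if and only if its best uniform approximation errors by degree-$j$ polynomials decay geometrically in $j$ (Trefethen, 2013, Chapter 8).

*Proof of Theorem 4.6.*

**Step 1: An integral formula.** For a finitely supported measure $\nu$ on the unit ball with mass at most $2$, let $\theta=\theta(\nu)$ minimize $\int\ell(\theta\cdot z)\,d\nu+\lambda|\theta|^2/2$. Strong convexity gives $|\theta|\le R_0:=2|\ell'(0)|/\lambda$. Put

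$$H=\lambda\,\mathrm{Id}+\int\ell''(\theta\cdot z)zz^\top d\nu,\qquad I(a;\nu)=-\ell'(\theta\cdot a)\;a\cdot H^{-1}\nabla u(\theta).$$

Then $|I|\le C$. By the implicit function theorem, $I(a;\nu)$ is the derivative of $u(\theta(\nu+x\delta_a))$ at $x=0$.

Let $\zeta_\nu(z)=(\ell'(\theta\cdot z)z,\ \ell''(\theta\cdot z)zz^\top)$, which is bounded in the Euclidean–Frobenius norm. Let $\nu'$ be another such measure, and put $e=|\int\zeta_\nu\,d(\nu-\nu')|$. Strong convexity gives $|\theta(\nu)-\theta(\nu')|\le e/\lambda$. Since $\ell''$ is Lipschitz on $[-R_0,R_0]$, the two Hessians differ by at most $Ce$. Hence

$$|I(a;\nu)-I(a;\nu')|\le C\Big|\int\zeta_\nu\,d(\nu-\nu')\Big|.\tag{7}$$

Write $\nu_S=N^{-1}\sum_{j\in S}\delta_{z_j}$ and $\nu_D=\nu_{[N]}$. The marginal contribution of $a$ to $S$ is $N^{-1}\int_0^1I(a;\nu_S+x\delta_a/N)\,dx$. In particular, $|N\phi_k|\le C$, so $C_0$ exists.

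Insert this expression in (6), and apply (7) with $\nu=s\nu_D$. Up to terms of size $C/N$, the vector on the right of (7) is a sum of at most $N$ independent centered vectors of norm at most $C/N$. Uniformly in $a$, $k$ and $D$, we obtain

$$|N\phi_k(a,D_{-k})-\varphi(a;\nu_D)|\le CN^{-1/2},\qquad\varphi(a;\nu):=\int_0^1I(a;s\nu)\,ds.\tag{8}$$

This is a worst-case, dimension-free form of the Shapley-density limit of Liu et al. (2026).

Given a raw sample $T$, output $C_0^{-1}\varphi(a;m^{-1}\sum_{j\in T}\delta_{z_j})$ if $|T|\le2m$, and zero otherwise. The latter event has probability at most $1/m$. The same use of (7) gives $\mathcal E_{\rm raw}(m)\le Cm^{-1/2}$.

**Step 2: Analytic losses.** Suppose $\ell$ is analytic. There are $q<1$ and degree-$j$ polynomials $P_j$ within $Cq^j$ of $x\mapsto\ell'(R_0x)$ on $[-1,1]$. Their Chebyshev coefficients are bounded, so the absolute values of their monomial coefficients sum to at most $C3^j$.

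Replace $\ell'(\theta\cdot a)$ by $P_j(\theta\cdot a/R_0)$ in $I$. The result is linear in the attributes

$$\psi(a)=(j+1)^{-1/2}(a,a^{\otimes2},\dots,a^{\otimes(j+1)}),$$

with weights of squared norm at most $C(j+1)9^j$. Integrating over $s$ and using (8) gives

$$\mathcal E_{\rm lin}(C18^j)\le Cq^j+CN^{-1/2}.$$

Thus $\mathcal E_{\rm lin}(n)$ decays polynomially for $n\le N$. Since $b\le Cd\log(2d)$, Theorem 4.2 gives statement 2.

**Step 3: A protocol yields a linear representation of $I$.** Assume statement 2. Fix $R>0$ and choose $\mu\in\{1,\frac12,\frac14,\dots\}$ with $\ell'(\mu R)<0$. Take $\lambda=-\mu\ell'(\mu R)/R$. We may assume $A\ge1$ and $c\le1/2$. Let $d=4^i$ be large, and use the single validation point $e_1$.

By Theorem 4.2, there is a constant $A_1$ such that $\mathcal E_{\rm lin}(d^{A_1})\le Cd^{-2}$ whenever $N\ge d^{A_1}$. Take $N\ge d^{A_1}+d^4$ divisible by $d$. Average the linear representations over providers, by taking direct sums scaled by $N^{-1/2}$. With (8), this gives

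$$\varphi(a;\nu_D)=w(D)\cdot\psi(a)+O(d^{-2}),\qquad|\psi(a)|\le1,\quad|w(D)|\le Cd^{A_1/2},\tag{9}$$

uniformly in $a$ and $D$.

Let $\Sigma$ be the set of vectors in $\{\pm d^{-1/2}\}^d$ with positive first coordinate. For large $i$, both $\Sigma$ and $\mu\Sigma$ lie on the grid. For $\sigma\in\Sigma$ put $\nu=\delta_{\mu\sigma}$. By (7),

$$d\,\varphi(a;\nu)-(d-1)\,\varphi(a;(1-1/d)\nu)=d\int_{1-1/d}^1I(a;s\nu)\,ds=I(a;\nu)+O(1/d).$$

Both measures on the left arise from pools, because mass at the empty record has no effect. Hence (9) applies to both.

Our choice of $\lambda$ gives $\theta(\nu)=R\sigma$. Also $H^{-1}=\lambda^{-1}(\mathrm{Id}-\chi\sigma\sigma^\top)$, where $\chi\in[0,1)$ does not depend on $d$ or $\sigma$. For $a\in\Sigma$ it follows that

$$I(a;\nu)=\frac{\ell'(R/\sqrt d)}{\lambda\sqrt d}\,f(\sigma\cdot a),\qquad f(x)=\ell'(Rx)(1-\chi x).$$

The prefactor has magnitude of order $d^{-1/2}$, since $\ell'(0)\ne0$. So there are a constant $A_2$ and vectors $w_\sigma$ with $|w_\sigma|\le d^{A_2}$ such that

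$$|f(\sigma\cdot a)-w_\sigma\cdot\psi(a)|\le Cd^{-1/2}\qquad(\sigma,a\in\Sigma).\tag{10}$$

**Step 4: Linearity forces analyticity.** Identify $\Sigma$ with $\{\pm1\}^{d-1}$. Draw $\sigma$ uniformly. Obtain $a$ by multiplying each free coordinate by an independent sign of mean $x\in[-1,1]$. The Fourier–Walsh expansion gives

$$Q_d(x):=\mathbb E[w_\sigma\cdot\psi(a)]=\sum_Sx^{|S|}\,\widehat w(S)\cdot\widehat\psi(S).$$

By Cauchy–Schwarz and Parseval, the coefficients of this polynomial have absolute sum at most $d^{A_2}$.

We have $\mathbb E|\sigma\cdot a-x|\le3d^{-1/2}$, and $f$ is Lipschitz. Hence (10) gives $|f-Q_d|\le C2^{-i}$ on $[-1,1]$. Truncating $Q_d$ at degree $\lceil(2A_2+1)i\rceil$ changes it by at most $2^{-i}$ on $[-1/2,1/2]$.

The best polynomial approximations of $f$ on $[-1/2,1/2]$ therefore converge geometrically. By Bernstein's theorem, $f$ is analytic there. Since $1-\chi x\ne0$, the function $\ell'$ is analytic on $(-R/2,R/2)$. As $R$ was arbitrary, statement 1 follows. ∎

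## F EXTENDED RELATED WORK

### F.1 Private valuation

Wang et al. (2023) privatize TKNN-Shapley with a trusted curator, and Fu et al. (2026) survey the obstacles to private valuation. Anonymous (2026) introduce the provider-side local model used here, including its version with public features.

### F.2 Non-interactive local privacy

Edmonds et al. (2020) characterize linear queries and agnostic learning by the approximate factorization norm. Definition 2.3 is a provider-averaged form of that norm, and our use of a dual certificate follows their approach and that of Daniely & Feldman (2019). In their setting, the matrix being factorized already describes a linear dependence on the data. In ours, the dependence on the data is arbitrary, and Lemma A.1 is what connects it to a factorization in the seller's own record.

Ghazi et al. (2024) treat pairwise statistics, and Issartel (2026) treats additive functionals. For training linear models in one round, Zheng et al. (2017) use polynomial approximation, and Dagan & Feldman (2020) prove lower bounds through Fourier analysis on the cube. Appendix E applies these two techniques to price lists.

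### F.3 Potentials and covering arguments

The potential is due to Hart & Mas-Colell (1989), and Calvo & Santos (1997) treat semivalues. The identity in Lemma A.1 is a mixed form of the four-cycle condition of Monderer & Shapley (1996). Controlling a nonlinear function by covering its set of gradients is an idea from Chatterjee & Dembo (2016). SPOOL combines a minimum-distance fit (Yatracos, 1985) with a public-randomness version of the randomizers of Duchi et al. (2018) and Błasiok et al. (2019).

### F.4 Label privacy and channel comparison

Tight bounds under label LDP are known for particular tasks, such as convex optimization (Chua et al., 2026). Domination of a channel by an erasure channel appears in Polyanskiy & Wu (2017), and domination by symmetric channels is studied by Makur & Polyanskiy (2018). Theorem 4.4 uses both kinds of comparison to obtain a bound for every estimation target.
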